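# Agreeing on a Bayesian Coarse Correlated Equilibrium With Separate Solvers: Optimal Shared Randomness at Quasi-Polynomial Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian game planners for autonomous driving rely on a Bayesian coarse correlated equilibrium (Bayes-CCE) that all vehicles are supposed to hold in common. When each vehicle runs its own Monte Carlo solver, however, the results differ. In this paper, we determine how many shared random bits make them identical. Let $d$ be the dimension of the strategy space. We show that $\log_2(d/\delta)+O(1)$ bits let all vehicles obtain the same $\varepsilon$-Bayes-CCE with probability $1-\delta$, using a number of utility evaluations that is quasi-polynomial in $d/\varepsilon$. Existing rounding methods need polynomially many bits at this cost. The solver perturbs the weights of its candidate solutions so that many of them can be tied only if the tie itself reveals an equilibrium. For single-stage games, the number of bits is optimal up to an additive constant, even with exact utilities and exponentially many evaluations. We also show that vehicles with no shared randomness cannot, at subexponential cost, even play an approximate Bayes-CCE.

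**Index Terms.** Autonomous driving, game of incomplete information, Bayesian coarse correlated equilibrium, no-regret learning, replicability, shared randomness.

## I. Introduction

Game-theoretic planning lets a vehicle account for the reactions of others whose intentions it does not know. Huang, Li, Shen, and Ma [1] model this situation as a multi-stage Bayesian game and compute a Bayes-CCE [2] by Monte Carlo regret minimization. The equilibrium supplies the trajectories, and it also supplies the likelihoods used to update the common belief over intentions.

Both uses presuppose that the vehicles hold the same equilibrium. Yet [1] regards negotiation between vehicles as unlikely, and in its simulations every vehicle runs a separate solver. More iterations do not close this gap. Suppose that two vehicles meet head-on and must both swerve left or both swerve right. Independent runs of a solver that treats the two actions symmetrically choose incompatible actions half of the time. A deterministic solver repairs this example, but in general it needs exponentially many utility evaluations [3].

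This leads to the following question. *How many random bits must the vehicles share so that their separate solvers return the same Bayes-CCE, without examining the whole game?* The difficulty is that a no-regret solver is adaptive. Rounding every iterate with a shared random shift spends new bits at every iteration. Rounding only at the end allows sampling errors to grow exponentially in the meantime. We show that both costs can be avoided. The contributions are as follows:

- A solver is given that reaches agreement with probability $1-\delta$ from $\log_2(d/\delta)+O(1)$ shared bits, for any accuracy and any number of stages. Its cost is quasi-polynomial. For single-stage games with fixed accuracy and a fixed number of actions, its cost is polynomial (Theorem 1).
- For single-stage games, $\log_2(d/\delta)-O(1)$ bits are shown to be necessary, even when utilities are evaluated exactly (Theorem 2).
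- With $O(\log(d/\varepsilon))$ shared bits, the vehicles can play an $\varepsilon$-Bayes-CCE without negotiation or a leader (Corollary 1). At subexponential cost, this task requires $\log_2(1/\varepsilon)-O(1)$ bits (Theorem 3).

## II. Related Works

### A. No-Regret Learning in Bayesian Games

Convergence of no-regret learning to the set of Bayes-CCE is established in [2], and the variants of this concept are compared in [4]. Counterfactual regret minimization [5], its sampled version [6], and its multi-player extension [7] underlie the solver of [1]. These results concern a single run. Hart and Nisan [3] prove that deterministic algorithms need $2^{\Omega(N)}$ payoff queries to find an approximate correlated equilibrium of an $N$-player binary-action game, whereas polynomially many suffice with randomness.

### B. Replicable Estimation

Agreement between independent runs with a common seed is called replicability [8]. Its basic tool is randomly shifted rounding [9]. Dixon et al. [10] show that $\lceil\log_2(d/\delta)\rceil$ bits suffice to estimate $d$ nonadaptively chosen means, and that $\Omega(\log d)$ are needed. The associated trade-off with sample size is determined in [11]. Hopkins and Moran [12] characterize the seed length of general statistical tasks, and they point to simultaneous efficiency in bits and samples as an unresolved difficulty.

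For adaptive computations, [13] studies the sample cost of replicability. In a related model, [14] shows that the randomness needed for arbitrary adaptive estimates grows linearly with the number of rounds. Theorem 1 has no such dependence on the number of iterations.

### C. Mathematical Tools

We use online gradient ascent [15], Kashin's theorem [16], and Robinson's normal map [17]. The idea of removing an obstruction by folding with a degree-one map was suggested by constructions in the style of Conner and Floyd [18]. Fixed-point arguments give lower bounds for replicability from random samples in [10], [19], and Theorem 2 extends that approach to exact queries. Theorem 3 borrows from [20] the device of changing one rarely read entry at a time.

## III. Problem Statement

We use the game model of [1]. There are $N\ge2$ vehicles, whose types $t_i$ are drawn from a product prior $p$. Play proceeds on a finite tree with perfect recall. Each vehicle knows its type, so every information set $I$ belongs to one type of one vehicle. Information sets with a single action are ignored. At a leaf $z$, vehicle $i$ receives $u_i(z)\in[0,1]$.

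A plan $s_i$ selects an action at each information set of vehicle $i$. We write $U_i(\cdot\mid t_i)$ for the expected utility of type $t_i$, with $t_{-i}\sim p_{-i}$. Let
$$d=\sum_I(|A(I)|-1)\ge1,\qquad b=\max_I(|A(I)|-1),$$
and let $n$ be the largest number of information sets of one type. Then $n,b\le d$, and $n=1$ in a single-stage game. The number of leaves can be exponential in $d$. Throughout, $\varepsilon,\delta\in(0,1)$.

**Assumption 1.** The tree and $p$ are known to all vehicles. The utilities are arbitrary and are accessed through *evaluations*. An evaluation of $(i,z)$ returns an independent random number in $[0,1]$ with mean $u_i(z)$. It is *exact* if it always returns $u_i(z)$.

Our upper bounds allow any such noise. Our lower bounds hold already for exact evaluations.

**Definition 1** ($\varepsilon$-Bayes-CCE [2]). A distribution $\psi$ over joint plans is an $\varepsilon$-Bayes-CCE if, for all $i$, $t_i$, and $s_i'$,
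$$\mathbb E_{s\sim\psi}U_i(s\mid t_i)\ge \mathbb E_{s\sim\psi}U_i(s_i',s_{-i}\mid t_i)-\varepsilon .$$

The vehicles receive a common *seed* $\rho$, uniform on $\{1,\dots,K\}$, which amounts to $\log_2K$ shared bits. Each vehicle has unlimited private coins and makes at most $q$ evaluations. The vehicles do not communicate, and their computations do not depend on the realized types.

**Definition 2** (Agreement). A solver achieves $(\varepsilon,\delta)$-agreement if the following holds for every $u$. With probability at least $1-\delta$, its $N$ runs return the same distribution, and this distribution is an $\varepsilon$-Bayes-CCE.

**Definition 3** (Implementation). Suppose that each vehicle instead outputs only its own plan. The vehicles implement an $\varepsilon$-Bayes-CCE if, for every $u$, the joint law of their plans is one.

## IV. Proposed Approach

### A. Counterfactual Gradients and Weighted Lists

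Omit the probability of one reference action $a_I^0$ at each information set. Behavior profiles then form a product of simplices $P=\prod_IP_I\subset[0,1]^d$. We write $\|\cdot\|$ for the Euclidean norm and $\Pi$ for the projection onto $P$.

For $\sigma\in P$ and an information set $I$ of type $t_i$, consider the following experiment. Draw $t_{-i}\sim p_{-i}$ and let the other vehicles follow $\sigma$. Let vehicle $i$ play toward $I$, choose $a$ there, and follow $\sigma$ afterward. Score $u_i(z)$ if the play passes through $I$, and zero otherwise. The mean score is the counterfactual value $v(\sigma,I,a)$. Define
$$g(\sigma)_{I,a}=v(\sigma,I,a)-v(\sigma,I,a_I^0),\qquad g(\sigma)\in[-1,1]^d .$$
Coupling the actions at each information set shows that $v$ is 1-Lipschitz in the $\ell_1$ norm. Hence
$$\|g(\sigma)-g(\sigma')\|\le2d\,\|\sigma-\sigma'\|. \tag{1}$$

Set $\theta=\varepsilon/(2nb)$ and $\alpha=\varepsilon^2/(8d^4)$. Let $M$ be the least power of two with $M\ge4n^2b^2/\varepsilon^2$. The solver handles two kinds of *labels*, on which we fix a total order.

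- A *path* $(\sigma^0,\dots,\sigma^r)$ in $P$ is *valid* if $\|\sigma^{\tau+1}-\Pi(\sigma^\tau+\theta g(\sigma^\tau))\|\le2\alpha$ for every $\tau<r$.
- A *terminal label* $\sigma\in P$ is *valid* if $\operatorname{gap}(\sigma):=\max_{y\in P}\langle g(\sigma),y-\sigma\rangle\le\varepsilon$.

A profile induces a product distribution over plans. A terminal label represents that distribution. A path with $M$ steps represents the uniform mixture of the distributions induced by $\sigma^0,\dots,\sigma^{M-1}$. The following lemma combines the standard arguments of [5] and [15].

**Lemma 1.** A valid terminal label, or a valid path with $M$ steps, represents an $\varepsilon$-Bayes-CCE.

*Proof.* Change the strategy of type $t_i$ from $\sigma$ to $\sigma'$ one information set at a time, predecessors first. This gives
$$U_i(\sigma_i',\sigma_{-i}\mid t_i)-U_i(\sigma\mid t_i)=\sum_{I\text{ of }t_i}\pi_i^{\sigma'}(I)\,\langle g_I(\sigma),\sigma_I'-\sigma_I\rangle, \tag{2}$$
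where $\pi_i^{\sigma'}(I)\in[0,1]$ is the probability that $\sigma_i'$ takes the actions leading to $I$. The right side is at most $\operatorname{gap}(\sigma)$, which settles the terminal case.

For a path, fix $I$ and $y\in P_I$. Projection is nonexpansive, $\|g_I\|^2\le b$, and $P_I$ has diameter at most $\sqrt b$. Therefore
$$\|\sigma_I^{\tau+1}-y\|^2\le\|\sigma_I^\tau-y\|^2-2\theta\langle g_I(\sigma^\tau),y-\sigma_I^\tau\rangle+\theta^2b+4\alpha b .$$
Summing over $\tau$ yields
$$\frac1M\sum_{\tau<M}\langle g_I(\sigma^\tau),y-\sigma_I^\tau\rangle\le\frac b{2\theta M}+\frac{\theta b}2+\frac{2\alpha b}\theta\le\frac\varepsilon n .$$
Averaging (2) along the path completes the proof. ∎

**Rounding.** Let $y$ lie in a closed convex set $S\subset\mathbb R^r$, and let $\lambda>0$ be a radius. Draw $\zeta$ uniformly from $[0,1)$ and project $\frac\lambda r\lfloor\frac r\lambda y+\zeta\mathbf 1\rfloor$ onto $S$. The resulting distribution has three properties.

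- Its support lies within distance $\lambda$ of $y$.
- Its support has at most $r+1$ points, since each coordinate of the floor jumps at most once as $\zeta$ increases.
- Replacing $y$ by $y'$ changes each probability by at most $r^2\|y-y'\|/\lambda$, as is seen by using the same $\zeta$.

We denote this distribution by $R_y$ when $S=P$ and $\lambda=\alpha$.

**Lists.** A *list* is a finitely supported function $W$ from labels to $[0,1]$ with maximum 1. We build lists by deterministic procedures that call an oracle for $g$, with answers in $[-1,1]^d$. An *$\eta$-run* is an execution in which every answer is within distance $\eta$ of the true value. The errors are otherwise arbitrary.

**Definition 4.** A procedure has *size* $L$, *cost* $Q$, and *sensitivity* $\Lambda\ge1$ if it always makes at most $Q$ calls and returns a list with at most $L$ labels, and if for every $u$ and every $\eta\le\alpha$:

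1. every label returned by an $\eta$-run is valid;
2. any two $\eta$-runs return lists with $\|W-W'\|_\infty\le\Lambda\eta$.

The size will determine the number of seeds. The sensitivity will determine the number of evaluations per oracle call.

### B. Shrinking a List by Breaking Ties

A list cannot be shortened stably by keeping only its heaviest labels, because many weights may be tied. Algorithm 1 first perturbs the weights in a direction obtained from the game. A large tie will survive only if the weights encode an approximate equilibrium, which can then replace the tied labels.

Kashin's theorem [16] provides an absolute constant $c\in(0,1]$ and, for each $d$, vectors $a_1,\dots,a_{2d}\in\mathbb R^d$ such that every unit vector $V$ satisfies
$$\frac1{2d}\sum_j\langle a_j,V\rangle^2=1,\qquad \frac1{2d}\sum_j|\langle a_j,V\rangle|\ge c. \tag{3}$$
In particular, $\|a_j\|\le\sqrt{2d}$. These vectors depend only on $d$ and are a fixed part of the solver.

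Let $L$ be a multiple of $4d$, and set
$$h=L/2,\qquad \beta=\frac1{8dL},\qquad \gamma=\frac{c^2}{128},\qquad k=\lceil(1-\gamma)L\rceil .$$
Repeat the vectors cyclically to obtain $a_1,\dots,a_h$, and put $a_{h+j}=-a_j$. The function clip truncates to $[-1,1]$.

---

**Algorithm 1** Shrink$(W,L)$, for a list $W$ with at most $L$ labels

1. Sort the weights as $W_{(1)}\ge\dots\ge W_{(L+1)}=0$, padding with zeros. Set $w_j=W_{(j)}-W_{(j+1)}$ for $j\le L$. If $w_j>0$, let $\ell_j$ be the first, in the fixed order, of the $j$ heaviest labels.
2. Set $\displaystyle x=\frac{8d}{ch}\sum_{j\le h}a_j\operatorname{clip}\Big(\frac{w_j-w_{h+j}}{2\beta c}\Big)$ and $y=\Pi(x)$.
3. Obtain the oracle answer $\hat g$ at $y$. Set $D=y+\hat g-x$ and $V=D/\max\{\alpha,\|D\|\}$.
4. Set $\tilde w_j=w_j-\beta\langle a_j,V\rangle$. Let $\tilde w_{(k)}$ be the $k$th largest of these numbers.
5. For each $j$ with $w_j>0$, offer $\ell_j$ the weight $\big(\tilde w_j-\max\{\tilde w_{(k)},\tfrac1{2L}\}\big)_+$.
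6. Offer each terminal label $\sigma$ the weight $(2\alpha-\|D\|)_+\,R_y(\sigma)$.
7. Give each label its largest offer, divide all weights by their maximum, and return the list.

---

**Lemma 2.** Apply Shrink to the output of a procedure with size $L$, cost $Q$, and sensitivity $\Lambda$. The resulting procedure has size at most $(1-\gamma)L+d+1$, cost $Q+1$, and sensitivity $(dL/\alpha)^{O(1)}\Lambda$.

*Proof.* There is one new oracle call. At most $k-1$ offers in line 5 and $d+1$ offers in line 6 are positive, which gives the size.

*Validity.* Labels from line 5 belong to the input list. Suppose that line 6 makes a positive offer to $\sigma$, so that $\|D\|<2\alpha$. We have
$$g(y)=(x-y)+D+(g(y)-\hat g),$$
and $\langle x-y,y'-y\rangle\le0$ for all $y'\in P$. Thus $\operatorname{gap}(y)\le3\alpha\sqrt d$ in an $\eta$-run with $\eta\le\alpha$. By (1), gap is $(2d+1)\sqrt d$-Lipschitz. Since $\|\sigma-y\|\le\alpha$, we get $\operatorname{gap}(\sigma)\le6d^{3/2}\alpha\le\varepsilon$.

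*A large offer.* We claim that, whatever the oracle answers, some offer is at least
$$\mu=\min\{\alpha/(d+1),\ \beta c^2/2\}.$$
If $\|D\|\le\alpha$, line 6 provides it. Otherwise $\|V\|=1$. Since $\langle V,D\rangle\ge0$,
$$\langle V,x\rangle\le\langle V,y+\hat g\rangle\le2\sqrt d. \tag{4}$$

Put $\xi_j=\langle a_j,V\rangle$ and $\Delta=\tilde w_{(1)}-\tilde w_{(k)}$. Lines 2 and 4 give
$$\frac c{8d}\langle V,x\rangle=\frac1h\sum_{j\le h}\xi_j\operatorname{clip}\Big(\frac{\xi_j}c+\frac{\tilde w_j-\tilde w_{h+j}}{2\beta c}\Big). \tag{5}$$
Fix $k$ indices with the largest values of $\tilde w$. Call $j\le h$ *good* if both $j$ and $h+j$ are among them. Note that
$$\xi\operatorname{clip}(\xi/c)=\min\{|\xi|,\xi^2/c\}\ge|\xi|-c/4 .$$
Hence a good index contributes at least $|\xi_j|-c/4-|\xi_j|\Delta/(2\beta c)$ to the sum in (5). Any other index contributes at least $-|\xi_j|$.

At most $L-k\le2\gamma h$ indices are not good. By (3) and the Cauchy–Schwarz inequality, their values $|\xi_j|$ sum to at most $h\sqrt{2\gamma}=hc/8$. Also, the average of $|\xi_j|$ over $j\le h$ lies in $[c,1]$. Combining these facts with (4) and (5), we obtain
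$$\frac c4\ \ge\ c-\frac c4-\frac\Delta{2\beta c}-2\cdot\frac c8 ,$$
so $\Delta\ge\beta c^2/2$.

Next, $\sum_jw_j=1$ and $|\tilde w_j-w_j|\le1/(4L)$. Thus $\tilde w_{(1)}\ge3/(4L)$, and an index attaining it has $w_j>0$. Its offer is at least $\min\{\Delta,1/(4L)\}\ge\mu$. This proves the claim.

*Sensitivity.* Consider two $\eta$-runs, the second marked by primes, and let $\omega=\|W-W'\|_\infty\le\Lambda\eta$. If $\omega\ge1/(8L)$, the outputs differ by at most $1\le8L\omega$. Assume therefore that $\omega<1/(8L)$.

If index $j$ makes a positive offer in one run, then $w_j>1/(4L)>2\omega$ in that run. The $j$ heaviest labels are then the same in both runs, so $\ell_j=\ell_j'$.

Order statistics are 1-Lipschitz, so $|w_j-w_j'|\le2\omega$. Using (1), we obtain in turn
$$\|y-y'\|\le\|x-x'\|\le\frac{32d^2\omega}{\beta c^2},\qquad \|D-D'\|\le(2d+2)\|x-x'\|+2\eta,$$
$$\|V-V'\|\le\|D-D'\|/\alpha,\qquad |\tilde w_j-\tilde w_j'|\le2\omega+\|V-V'\| .$$
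Corresponding offers differ by at most $2\max_j|\tilde w_j-\tilde w_j'|$ in line 5, and by at most $\|D-D'\|+2d^2\|y-y'\|$ in line 6. Taking maxima does not increase these differences. The final division multiplies them by at most $2/\mu$. Every factor above is polynomial in $dL/\alpha$. ∎

Let $L_0=4d\lceil3/\gamma\rceil=O(d)$. After each application of Shrink, round the new size bound up to a multiple of $4d$. For $L>L_0$, the rounded bound is at most
$$(1-\gamma)L+6d\le(1-\gamma/2)L .$$
We write **Reduce**$(W,L)$ for repeating this step until the bound is at most $L_0$, which takes $O(1+\log(L/L_0))$ applications. The schedule depends only on $L$, and not on the actual number of labels in $W$.

### C. Recursive Solver for Bayes-CCE

Reducing the list after every gradient step would multiply the sensitivity $M$ times. Algorithm 2 instead splits the path in half. The second half is computed separately from the endpoint of each candidate first half. Two runs that share a candidate start its continuation from exactly the same point. The sensitivities of the two halves therefore add, and only $\log_2M$ reductions are nested.

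---

**Algorithm 2** Bayes-CCE From a Short Common Seed

**procedure** Paths$(\sigma,r)$

1. If $r=0$, obtain $\hat g$ at $\sigma$ and set $y=\Pi(\sigma+\theta\hat g)$. Give each path $(\sigma,\sigma')$ the weight $R_y(\sigma')/\max R_y$, and return this list.
2. Set $W=\text{Paths}(\sigma,r-1)$. Offer each terminal label of $W$ its present weight.
3. For each path $\ell$ in $W$, set $W_\ell=\text{Paths}(\text{endpoint of }\ell,\ r-1)$.
4. For each $\ell'$ in $W_\ell$, offer the weight $W(\ell)W_\ell(\ell')$. The offer goes to $\ell'$ if it is terminal, and to the concatenation of $\ell$ and $\ell'$ otherwise.
5. Give each label its largest offer, forming a list $W^*$. Return Reduce$(W^*,L_0^2)$.

**procedure** Solve$(\rho)$

6. Set $W=\text{Paths}(0,\log_2M)$, answering oracle calls by private sampling.
7. Return the distribution represented by the first label with $W(\ell)>(2\rho-1)/(2K)$.

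---

**Theorem 1.** There is an absolute constant $C$ with the following property. For every $K\ge Cd/\delta$, some solver with $K$ seeds achieves $(\varepsilon,\delta)$-agreement using
$$q\le(2d/\varepsilon)^{O(\min\{\log(2d)\log M,\ M\})}\,K^2\log(NK)$$
evaluations per vehicle. In particular, $\log_2(d/\delta)+O(1)$ shared bits suffice with
$$q\le2^{O(\log^3(2d/\varepsilon))}\,\delta^{-2}\log(N/\delta).$$
For single-stage games with fixed $b$ and $\varepsilon$, the bound is polynomial in $d$, $1/\delta$, and $\log N$.

*Proof.* We first analyze Paths. Let $Q_r$ and $\Lambda_r$ bound the cost and sensitivity of Paths$(\sigma,r)$, uniformly in $\sigma$. For $r=0$, the properties of rounding give validity, size $d+1$, $Q_0=1$, and $\Lambda_0=4(d+1)d^2/\alpha$.

For $r\ge1$, the list $W^*$ has maximum 1 and at most $L_0^2$ labels. In an $\eta$-run, these are valid terminal labels or valid paths with $2^r$ steps from $\sigma$. Compare two $\eta$-runs.

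- If a path $\ell$ occurs in line 2 of both runs, then line 3 performs two $\eta$-runs of the same procedure. The corresponding offers differ by at most $2\Lambda_{r-1}\eta$.
- If $\ell$ occurs in only one run, its weight is at most $\Lambda_{r-1}\eta$, and so are all offers made through it.
- The offers in line 2 differ by at most $\Lambda_{r-1}\eta$.

Thus $W^*$ has sensitivity $2\Lambda_{r-1}$. Reduce applies Lemma 2 $O(\log 2d)$ times, so
$$\Lambda_r\le(2d/\varepsilon)^{O(\log2d)}\Lambda_{r-1},\qquad Q_r\le(L_0+1)Q_{r-1}+O(\log2d).$$
At $r=\log_2M$, we have a procedure of size $L_0$ whose cost $Q$ and sensitivity $\Lambda$ are at most $(2d/\varepsilon)^{O(\log(2d)\log M)}$.

For the other term of the minimum, replace line 6 as follows. Starting from $y^0=0$, take $M$ unrounded steps $y^{\tau+1}=\Pi(y^\tau+\theta\hat g)$, where $\hat g$ is the answer at $y^\tau$. By (1), two $\eta$-runs differ by at most $(3d)^\tau\eta$ at step $\tau$. Round $(y^1,\dots,y^M)$ in $P^M$ with radius $\alpha/(4d)$, and divide the probabilities by their maximum. This gives at most $dM+1$ paths. They are valid because
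$$\frac\alpha{4d}+\theta\eta+(1+2d)\frac\alpha{4d}\le2\alpha .$$
Applying Reduce with the bound $4dM$ gives size $L_0$ and $Q,\Lambda\le(2d/\varepsilon)^{O(M)}$.

It remains to turn either procedure into a solver. Set $\eta=\min\{\alpha,1/(4K\Lambda)\}$. Answer each oracle call by averaging fresh samples of the at most $2d$ counterfactual values. By Hoeffding's inequality, $O(d^2\eta^{-2}\log(dNQK))$ evaluations give accuracy $\eta$ except with probability $1/(NQK)$. Hence all $N$ executions are $\eta$-runs except with probability $1/K$, and $q$ is as claimed.

Let $W^0$ be the list obtained from exact oracle answers. Call a seed *bad* if its threshold $(2\rho-1)/(2K)$ is within $1/(4K)$ of some weight $W^0(\ell)$. The weights 0 and 1 make no seed bad. There are at most $L_0-1$ other weights, and each makes at most one seed bad.

Every $\eta$-run returns a list within $1/(4K)$ of $W^0$. If the seed is not bad, all such runs therefore find the same nonempty set of labels above the threshold. They return the same distribution, which is an $\varepsilon$-Bayes-CCE by Lemma 1. The total failure probability is at most $L_0/K\le\delta$, with $C=4\lceil3/\gamma\rceil$. ∎

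### D. System Overview and Details of Implementation

In one planning cycle, each vehicle receives the seed and runs Solve. A further shared index $\tau$, uniform on $\{0,\dots,M-1\}$, supplies the correlation. Each vehicle privately draws its plan from its own part of $\sigma^\tau$, or of $\sigma$ if its label is terminal.

**Corollary 1.** The vehicles can implement an $\varepsilon$-Bayes-CCE with $O(\log(2d/\varepsilon))$ shared bits and $2^{O(\log^3(2d/\varepsilon))}\log N$ evaluations each.

*Proof.* Apply Theorem 1 with both parameters equal to $\varepsilon/2$, and condition on the outputs of the solvers. If they agree on an $\varepsilon/2$-Bayes-CCE by selecting the same label, the joint plan is drawn from it, so any deviation gains at most $\varepsilon/2$. The remaining event has probability at most $\varepsilon/2$, and there the gain is at most 1. The seed and the index together take $\log_2(KM)$ bits. ∎

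*Remark 1.* Vehicles that hold the same equilibrium and observe the same actions compute the same posterior in the update of [1]. With the marginal update, which preserves product beliefs, and a fresh seed in each cycle, the belief stays common over $H$ cycles with probability at least $1-H\delta$.

*Remark 2.* Apart from sampling plays and making recursive calls, each call of Paths performs only sorting, projection onto simplices, and arithmetic on data of size polynomial in $d/\varepsilon$. Given the vectors in (3), the number of these real arithmetic operations is also quasi-polynomial.

## V. Lower Bounds and Comparison

Two cases show that the shared bits cannot be dispensed with. Evaluations are exact in both.

### A. Case I: Agreement in a Single-Stage Game

Consider any single-stage game tree in which each type has one information set $I$, with $m_I\ge2$ actions. Let $\kappa=\max_{i,t_{-i}}p_{-i}(t_{-i})$.

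**Theorem 2.** Let $\delta<1/3$, $\varepsilon<1/(2b+2)$, and $1\le q\le(24\kappa d)^{-1/2}$. Every solver that achieves $(\varepsilon,\delta)$-agreement with $q$ exact evaluations has $K\ge d/(6\delta)$.

*Proof.* Let $x$ be a binary table with entries $e=(I,a,t_{-i})$. The type owning $I$ receives $x_e$ when it plays $a$ and the other types are $t_{-i}$. An evaluation thus reads one entry. Let $\bar x(I,a)$ be the mean of $x_{(I,a,t_{-i})}$ under $p_{-i}$.

The *mode* of an output at $I$ is its most probable action there, with ties broken in a fixed order. The mode has probability at least $1/(b+1)$. Hence the mode $a$ of an $\varepsilon$-Bayes-CCE satisfies
$$\bar x(I,a)>\max_{a'}\bar x(I,a')-\tfrac12 . \tag{6}$$

Choose disjoint sets of seeds $G_I$ with $|G_I|\le\lfloor m_I/2\rfloor$, making their union $G$ as large as possible. Then $\min\{K,d/2\}\le|G|\le d$.

Given probabilities $r=(r_e)$, draw the entries of $x$ independently with means $r_e$. Define two quantities, with probabilities taken over both $x$ and the private coins.

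- $\mu_{I,a}(r)$ is the probability that the mode at $I$ is $a$, averaged over the seeds in $G_I$. If $G_I$ is empty, it is $1/m_I$.
- $\nu_e(r)$ is the probability that entry $e$ is read, summed over the seeds in $G$.

Both are continuous in $r$, and $\sum_e\nu_e\le dq$. Let $[\cdot]$ denote truncation to $[0,1]$. By Brouwer's theorem, there are numbers $\phi_{I,a}$ and $r_e$ in $[0,1]$ with
$$\phi_{I,a}=\big[\phi_{I,a}+1/m_I-\mu_{I,a}(r)\big],\qquad r_e=\phi_{I,a}\,\big[2-12q\,\nu_e(r)\big] \tag{7}$$
for all $e=(I,a,t_{-i})$. Draw $x$ using this $r$.

If $\mu_{I,a}>1/m_I$, then $\phi_{I,a}=0$, and so $\bar x(I,a)=0$. In that case some $a'$ has $\mu_{I,a'}<1/m_I$, and so $\phi_{I,a'}=1$. At most $12dq^2$ entries have $\nu_e>1/(12q)$, and all other entries for $(I,a')$ equal 1. Therefore
$$\bar x(I,a')\ge1-12\kappa dq^2\ge\tfrac12 .$$
By (6), a correct output must have a mode $a$ with $\mu_{I,a}\le1/m_I$.

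Fix a seed in $G_I$. It produces each such mode with probability at most $|G_I|/m_I\le1/2$. Two runs on *independent* tables $x,x'$ thus share such a mode with probability at most $1/2$.

To pass to a common table, let $x''$ equal $x$ on the entries read by the first run, and $x'$ elsewhere. The first run has the same joint law with $x''$ as with $x$. The second run behaves identically on $x'$ and $x''$ unless, on $x'$, it reads an entry that has $r_e>0$ and was read by the first run. There are at most $q$ such entries, and each has $\nu_e<1/(6q)$ by (7). This event has probability at most $1/6$.

Every seed in $G$ therefore succeeds with probability at most $2/3$, averaged over $x$. For some fixed table, the failure probability is at least $|G|/(3K)$. Since $\delta<1/3$, this forces $|G|<K$. Hence $|G|\ge d/2$ and $K\ge d/(6\delta)$. ∎

For example, give each vehicle two equally likely types and $m$ actions, so that $\kappa=2^{1-N}$. Let $\varepsilon<1/(2m)$ and $\delta<1/3$, with $m$, $1/\varepsilon$, and $1/\delta$ polynomially bounded in $N$. For every evaluation budget between the $2^{O(\log^3N)}$ of Theorem 1 and $2^{N/2}/\sqrt{48d}$, the least number of shared bits is $\log_2(d/\delta)\pm O(1)$.

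### B. Case II: Passing an Oncoming Vehicle

Vehicles might hope to play an equilibrium without agreeing on its description. This case shows that they still need shared randomness.

Vehicles 1 and 2 each have one type and choose a side $a_i\in\{0,1\}$. The other $N-2$ vehicles, where $N\ge5$, have two equally likely types and make no decisions. For each of their $B=2^{N-2}$ type profiles $e$, a bit $x_e$ records the better side. The utilities are
$$u_i=\tfrac13\mathbf 1\{a_1=a_2\}+\tfrac23\mathbf 1\{a_i=x_e\},\qquad i=1,2,$$
and the other utilities are zero.

**Theorem 3.** Suppose that the vehicles implement an $\varepsilon$-Bayes-CCE in all these games with $K$ seeds and $q$ exact evaluations each. Then $K\ge1/(48\varepsilon)$ or $Kq>2^{N-9}$.

*Proof.* Suppose that both inequalities fail. Let $r_i^\rho$ be the probability that vehicle $i$ chooses 1 under seed $\rho$, and let $\bar x$ be the mean of the table. Given the seed, the two choices are independent. The advantage of action 1 for vehicle $i$ is
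$$g_i^\rho=\tfrac13(2r_{3-i}^\rho-1)+\tfrac23(2\bar x-1).$$
Always playing 0 gains $-\frac1K\sum_\rho r_i^\rho g_i^\rho$, and always playing 1 gains $\frac1K\sum_\rho(1-r_i^\rho)g_i^\rho$. Since $6K\varepsilon<1/8$,
$$\text{all }g_i^\rho\le-\tfrac16\ \Rightarrow\ \text{all }r_i^\rho<\tfrac18,\qquad \text{all }g_i^\rho\ge\tfrac16\ \Rightarrow\ \text{all }r_i^\rho>\tfrac78 . \tag{8}$$

Start from the zero table and change zeros to ones, one at a time, until $\bar x=7/8$. Before each change, at least $B/8$ zeros remain. One of them has total read probability, over the $2K$ pairs $(i,\rho)$, at most $16Kq/B\le1/8$. Change that entry. Each $r_i^\rho$ then moves by at most $1/8$.

At $\bar x=0$, all $g_i^\rho\le-1/3$, so all $r_i^\rho<1/8$. This bound persists while $\bar x\le1/2$. Indeed, after one change all $r_i^\rho<1/4$, so all $g_i^\rho\le-1/6$, and (8) restores the bound.

At $\bar x=7/8$, all $g_i^\rho\ge1/6$. The same induction, run backward along the same tables, gives $r_i^\rho>7/8$ while $\bar x\ge1/2$. The two conclusions contradict each other at $\bar x=1/2$. ∎

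In particular, without a shared seed, no rule for extracting plans from separate solvers guarantees $\varepsilon<1/48$ at subexponential cost.

### C. Comparison

Table I compares Theorem 1 with direct applications of the earlier tools. The setting is a single-stage game with two equally likely types and two actions per vehicle, $\varepsilon=1/N$, and constant $\delta$.

**Table I. Shared bits and evaluations for agreement**

| Method | Shared bits | Evaluations |
|---|---|---|
| Deterministic solver, exact utilities [3] | $0$ | $2^{\Omega(N)}$ |
| Round all utilities, using [10] | $O(N)$ | $2^{O(N)}$ |
| Round every iterate, using [8], [9] | $\mathrm{poly}(N)$ | $\mathrm{poly}(N)$ |
| Round the whole path once, using [10] | $O(\log N)$ | $2^{\mathrm{poly}(N)}$ |
| Theorem 1 | $\log_2N+O(1)$ | $2^{O(\log^3N)}$ |

Rounding once every $J$ iterations interpolates between the third and fourth rows. It spends at least $M/J$ bits for an evaluation bound of $d^{O(J)}$, so it still uses polynomially many bits at quasi-polynomial cost.

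These comparisons concern arbitrary utilities, such as those produced by a joint simulator or a learned cost. The particular pairwise cost simulated in [1] has only polynomially many parameters in a single-stage game, and these can be rounded directly. We do not claim Theorems 2 and 3 for that cost.

## VI. Conclusion

Separate Monte Carlo solvers can agree on a Bayes-CCE from $\log_2(d/\delta)+O(1)$ shared bits at quasi-polynomial cost. For single-stage games, this number of bits is optimal up to an additive constant. Logarithmically many further bits let the vehicles play the equilibrium, which is impossible at subexponential cost without shared randomness. The results are worst-case bounds, and the solver is not intended for real-time use. We have not determined whether polynomially many evaluations suffice with a logarithmic seed when the accuracy is inverse polynomial.
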